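\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xo}{\mathcal{X}_0}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\sft}{\mathsf{s}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Superfluous hidden units can settle on odd polygons in noisy online learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A soft committee machine with $L$ more hidden units than its teacher can fit noiseless data by setting the extra units to zero. Goldt et al.\ expanded around this solution and found that output noise causes an error linear in $L$. Here we ask whether online learning has any stable state near that solution, and what shape the extra units take in it. We study the order-parameter equations of the high-dimensional limit, for erf units, an orthonormal teacher, any fixed positive noise level and a sufficiently small learning rate $\eta$. We prove that a stable fixed point exists for every $L\ge1$ other than $2$, $4$ and $6$. In it, all extra units but at most one sit at the vertices of regular polygons with an odd number $n$ of sides and radius of order $\eta^{1/(2n-2)}$. For $L=2$ and $L=4$ every nearby fixed point is unstable, while $L=6$ remains open. The polygons attain the linear law to leading order, and as $\eta\to0$ they converge to the sharpest global minimum of the error.
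\end{abstract}

\section{Introduction}

An over-parameterised network has hidden units that it does not need, and on noisy data its performance depends on what training does with them. Goldt, Advani, Saxe, Krzakala and Zdeborov\'a~\cite{Goldt,GoldtNeurIPS} studied this for a sigmoidal student with $K=M+L$ hidden units, trained by online stochastic gradient descent (SGD) on a teacher with $M$ units and output noise of variance $\sigma^2$. They expanded the equations of Biehl and Schwarze~\cite{Biehl} and Saad and Solla~\cite{Saad,SaadNoise} around the \emph{pruned solution}, in which $M$ units copy the teacher and the other $L$ vanish. For small noise and a small learning rate $\eta$, they obtained the final generalisation error
\begin{equation}\label{eq:linear}
 \epsilon_g^*\simeq\frac{\eta\sigma^2}{2\pi}\Big(L+\frac{M}{\sqrt3}\Big).
\end{equation}

Later work gives a reason to doubt that SGD can remain there. Label noise makes SGD drift along smooth manifolds of minimisers so as to lower the sharpness, that is, the trace of the Hessian~\cite{Blanc,Damian,Li}. The pruned solution is the sharpest of all the minimisers. For $L\ge2$ the student can also leave it at no cost, by forming the anti-correlated pairs of units that were observed in~\cite{Goldt}. We therefore ask two questions. Is there any attractor near the pruned solution? If so, how are the superfluous units arranged in it?

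\textbf{Main contributions.} We analyse the full order-parameter equations for erf units and an orthonormal teacher, at fixed $\sigma>0$ and small $\eta$. We prove that such an attractor exists for every $L\ge1$ except possibly $2$, $4$ and $6$. For odd $L\ge3$, the superfluous units form a regular $L$-gon, with overlaps
\begin{equation}\label{eq:polygon}
 Q_{ik}\simeq\rho\cos\frac{2\pi(i-k)}{L},\qquad \rho\propto(\eta\sigma^2)^{1/(L-1)} .
\end{equation}
One unit near the origin together with any collection of odd polygons with at least seven sides is stable too. These states satisfy~\eqref{eq:linear}, and we compute the first correction due to the polygons, which is a fractional power of $\eta$. For $L=2$ and $L=4$, we prove that every fixed point near the pruned solution is unstable. We do not settle $L=6$.

Soft modes of over-parameterised committee machines were studied by Richert et al.~\cite{Richert} for a rescaled student in which every unit copies a teacher unit. Huang et al.~\cite{Huang} recently used order parameters to describe local minima of the population error. Our fixed points are of a different kind, since they are held in place by the noise. To our knowledge, neither they nor their dependence on $L$ have been described before.

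Sec.~\ref{sec:setup} introduces the equations and Sec.~\ref{sec:results} states the results. We compare them with the theory of label noise in Sec.~\ref{sec:discussion} and conclude in Sec.~\ref{sec:conclusion}. The appendices contain the proofs.

\section{Setup}\label{sec:setup}

\subsection{The student learns online from a noisy teacher}

Inputs $x\in\RR^N$ are standard Gaussian and $g(s)=\erf(s/\sqrt2)$. The teacher has $M\ge1$ weight vectors with $B_n\cdot B_m/N=\delta_{nm}$ and fields $\nu_m=B_m\cdot x/\sqrt N$. Its label $y$ is $\sum_mg(\nu_m)$ plus independent centred Gaussian noise of variance $\sigma^2>0$. The student has fields $\lambda_i=w_i\cdot x/\sqrt N$ for $i\le K=M+L$. Each fresh sample produces the update
\[
 w_i\leftarrow w_i-\frac{\eta}{\sqrt N}\Big[\sum_kg(\lambda_k)-y\Big]g'(\lambda_i)\,x .
\]
Let $\Delta=\sum_ig(\lambda_i)-\sum_mg(\nu_m)$ and $\epsilon_g=\frac12\langle\Delta^2\rangle$, where $\langle\cdot\rangle$ averages over inputs. After $\alpha N$ steps, put $t=\eta\alpha$. As $N\to\infty$, the overlaps $R_{im}=\langle\lambda_i\nu_m\rangle$ and $Q_{ik}=\langle\lambda_i\lambda_k\rangle$ evolve in $t$ by
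\begin{equation}\label{eq:ode}
\begin{aligned}
 \dot R_{im}&=-\langle\Delta g'(\lambda_i)\nu_m\rangle,\\
 \dot Q_{ik}&=-\langle\Delta g'(\lambda_i)\lambda_k\rangle-\langle\Delta g'(\lambda_k)\lambda_i\rangle
 +\eta\langle(\Delta^2+\sigma^2)g'(\lambda_i)g'(\lambda_k)\rangle .
\end{aligned}
\end{equation}
Convergence of SGD to~\eqref{eq:ode} on every bounded time interval is shown in~\cite{GoldtNeurIPS}. All our theorems concern~\eqref{eq:ode}.

A state is a pair $(R,Q)$ with $Q^\perp\equiv Q-RR^\top\succeq0$. The explicit Gaussian integrals~\cite{Saad} make the vector field analytic near every state. We call a fixed point \emph{stable} if all eigenvalues of the Jacobian have negative real part, and \emph{unstable} if one has positive real part. The Jacobian is taken in all entries of $R$ and $Q$, with no ansatz. The pruned solution $\Xo$ has $R_{mm}=Q_{mm}=1$ for $m\le M$ and all other entries zero. We call the units $m\le M$ specialised and the others superfluous.

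\subsection{A shift of the overlaps absorbs most of the noise}

Define $\tau=\eta\sigma^2/2$ and
\[
 J_{ik}=\langle g'(\lambda_i)g'(\lambda_k)\rangle,\quad
 G_{ik}=\langle\Delta^2g'(\lambda_i)g'(\lambda_k)\rangle,\quad
 D_i=\langle\Delta g''(\lambda_i)\rangle .
\]
Let $D=\diag(D_i)$ and $A=J+D$, and write $\{A,P\}=AP+PA$. Gaussian integration by parts in~\eqref{eq:ode} gives
\begin{equation}\label{eq:perp}
 \dot Q^\perp=-\{A,Q^\perp\}+2\tau J+\eta G .
\end{equation}
The shifted matrix $P=Q^\perp-\tau I$ therefore obeys
\begin{equation}\label{eq:P}
 \dot P=-\{A,P\}+F,\qquad F=\eta G-2\tau D .
\end{equation}
Since $g''(s)=-sg'(s)$, we also have the exact identity
\begin{equation}\label{eq:diag}
 \dot Q_{ii}=2D_i+2\tau J_{ii}+\eta G_{ii}.
\end{equation}
Thus $F=\hat F-\tau\diag\dot Q$, where $\hat F=\eta G+\tau\diag(2\tau J+\eta G)\succ0$ and $\diag$ keeps the diagonal of a matrix. A state is a fixed point if and only if
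\begin{equation}\label{eq:fp}
 \dot R=0\quad\text{and}\quad\{A,P\}=\hat F .
\end{equation}
For sufficiency, note that~\eqref{eq:fp} gives $\dot P=-\tau\diag\dot P$, and hence $\dot P=0$.

\section{Fixed points near the pruned solution}\label{sec:results}

\subsection{Two units cannot both stay close to the origin}

Our first result holds at every learning rate and noise level.

\begin{theorem}\label{thm:small}
Let $\eta,\sigma>0$. A fixed point of~\eqref{eq:ode} is unstable if it has two units $i\ne k$ such that $q=\max(Q_{ii},Q_{kk})$ satisfies $q^2\sqrt{1+2q}\le\eta\sigma^2$.
\end{theorem}

The proof is in Appendix~\ref{app:small}. The expansion in~\cite{Goldt} has the form $\Xo+O(\sigma^2)$ at fixed $\eta$. For $L\ge2$ and small $\sigma$, any such branch is therefore unstable. A stable arrangement must be much larger than that expansion allows.

\subsection{Odd polygons are stable}

We call a decomposition of $L\ge1$ \emph{admissible} if it has one of two forms:
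\begin{enumerate}
\item[(I)] $L=n_1$, with $n_1\ge3$ odd;
\item[(II)] $L=1+\sum_\beta n_\beta$, with every $n_\beta\ge7$ odd (the sum may be empty).
\end{enumerate}
Every $L\notin\{2,4,6\}$ has such a decomposition. Divide the superfluous units accordingly into groups of $n_\beta$ consecutive units, which we call polygons, and in case (II) one \emph{single} unit. Put
\begin{equation}\label{eq:rho}
 \bar\rho_\beta=4\left[\frac{\tau}{n_\beta\binom{n_\beta-1}{(n_\beta-1)/2}}\right]^{1/(n_\beta-1)} .
\end{equation}

\begin{theorem}\label{thm:main}
Fix $M\ge1$, $\sigma>0$ and an admissible decomposition of $L$. For all sufficiently small $\eta>0$, Eqns.~\eqref{eq:ode} have a stable fixed point with $Q^\perp\succ0$ and the following behaviour as $\eta\to0$. For $i,k$ in polygon $\beta$,
\[
 Q_{ik}=\bar\rho_\beta\Big[\cos\frac{2\pi(i-k)}{n_\beta}+o(1)\Big].
\]
All other entries of $R$ and $Q$ are within $O(\eta)$ of their values at $\Xo$. The generalisation error is
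\begin{equation}\label{eq:error}
 \epsilon_g^*=\frac{\eta\sigma^2}{2\pi}\Big[L+\frac{M}{\sqrt3}-(1+o(1))\sum_\beta(n_\beta-1)\bar\rho_\beta\Big]+O(\eta^2).
\end{equation}
\end{theorem}

We construct the fixed point in Appendix~\ref{app:exist} and prove its stability in Appendix~\ref{app:stable}. For example, three superfluous units form an equilateral triangle with $Q_{ii}\simeq2\sigma\sqrt{\eta/3}$. Larger polygons lie outside the eight-parameter ansatz of~\cite{Goldt}, which gives all pairs of superfluous units the same overlap. Each partition of $L-1$ into odd parts of size at least seven gives a different attractor. Hence, for large $L$ and $\eta$ small depending on $L$, there are at least $e^{c\sqrt L}$ attractors that are not related by permuting units, where $c>0$ is an absolute constant.

\subsubsection{Discussion}

The mechanism can be described informally as follows. In suitable coordinates $v_i$, the error is the sum of two terms, see~\eqref{eq:U}. The first penalises the odd moments $\sum_iv_i^{\otimes k}$ of the superfluous units. The second is due to the noise, and is proportional to $\tau\sum_i(1-|v_i|^2+\frac12|v_i|^4-\dots)$. It pushes the units away from the origin.

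An antipodal pair has no odd moments, so the first term does not resist this push. A regular polygon with $n$ odd cancels every odd moment below $n$, but not the $n$th. At squared radius $\rho$ it pays a penalty of order $\rho^n$ and gains an amount of order $\tau\rho$. Balancing the two gives~\eqref{eq:rho}.

Stability is more delicate, because every linear image of the polygon cancels the same moments. The polygon can even be flattened continuously into antipodal pairs and a zero unit, which removes the penalty altogether. However, if a complex number $z$ measures the shear at fixed mean squared radius, the leading penalty is proportional to $1+\operatorname{Re}z^n$. This has descending directions at $z=0$, but no curvature there. The quartic part of the noise term then supplies a positive curvature. Tilts of the plane of the polygon are damped by a still smaller effect, the source $F=O(\tau^2)$ in~\eqref{eq:P}. Much of the proof consists in showing that the stiff modes do not overturn these weak restoring forces.

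\subsection{Two or four superfluous units have no stable arrangement nearby}

\begin{theorem}\label{thm:no}
Fix $M\ge1$, $\sigma>0$ and $L\in\{2,4\}$. There are a neighbourhood $\mathcal O$ of $\Xo$ and $\eta_0>0$ such that, for $0<\eta<\eta_0$, every fixed point of~\eqref{eq:ode} in $\mathcal O$ is unstable.
\end{theorem}

No symmetry of the fixed point is assumed. Four vectors with zero sum can be written as $\pm a_1\pm a_2\pm a_3$, with an even number of minus signs. Their third moment is trilinear in $a_1,a_2,a_3$. Stretching $a_1$ while shrinking $a_2$ leaves it unchanged and lowers the noise term. Appendix~\ref{app:no} turns this into an unstable eigenvalue.

\section{Discussion}\label{sec:discussion}

\subsection{The dynamics can be trapped next to the sharpest minimum}

At a state with zero error, the trace of the Hessian of $\epsilon_g$ in the weights tends, as $N\to\infty$, to
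\[
 \tr J=\frac2\pi\sum_i(1+2Q_{ii})^{-1/2}.
\]
Every such state contains a copy of each teacher unit. Indeed, by~\eqref{eq:U} with $\tau=0$, the signed measure $\sum_i\delta_{v_i}-\sum_m\delta_{b_m}$ has no odd moments, so it is symmetric under $v\mapsto-v$. Hence $\tr J\le\frac2\pi(L+M/\sqrt3)$, with equality only at $\Xo$ and its permutations. The attractors of Theorem~\ref{thm:main} thus converge to the sharpest global minimiser, although for $L\ge2$ there are flatter ones arbitrarily close to it.

This does not contradict the limiting flow of Li, Wang and Arora~\cite{Li}, or the global sharpness minimisation proved by Gatmiry et al.~\cite{Gatmiry} for a different class of two-layer problems. Those results work on a smooth manifold of minimisers, whereas for $L\ge3$ several branches of minimisers cross at $\Xo$. Theorems~\ref{thm:main} and~\ref{thm:no} show that the behaviour at such a crossing depends on finer information than the sharpness.

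Other obstacles to flattening are known. They include specially constructed losses~\cite{Ziyin}, anisotropic noise on vector labels~\cite{Xu}, and collapse onto invariant sets where units coincide or vanish~\cite{Chen}. Larsson~\cite{Larsson} finds a bias towards singular strata for isotropic Langevin noise. In our setting the label noise is scalar, the learning rate is arbitrarily small, and coincident units repel each other (Lemma~\ref{lem:A}).

\subsection{The results are local}

Each fixed point of Theorem~\ref{thm:main} attracts an open set of states. We do not estimate its basin, and we do not claim that random initial weights reach it. We take $N\to\infty$ before $t\to\infty$, so escape through finite-size fluctuations is not addressed. The thresholds on $\eta$ depend on $M$, $L$ and $\sigma$. In particular, Theorems~\ref{thm:main} and~\ref{thm:no} do not cover $\sigma\to0$ at fixed $\eta$.

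The restriction $n_\beta\ge7$ in case (II) has a specific origin. When another unit can compensate for a translation of the polygon, there is a deformation that first changes the fifth moment. Its stiffness, of order $\rho^4$, dominates $\tau$ only if $n\ge7$. This is why our construction misses $L=6=1+5$.

\section{Concluding perspectives}\label{sec:conclusion}

At fixed noise and small learning rate, the linear law~\eqref{eq:linear} is attained by attractors of the online learning equations for every $L\ge1$ outside $\{2,4,6\}$. For $L\ge3$ these attractors are invisible to a regular expansion in the noise, and their geometry is set by the cancellation of odd moments. Natural next steps are to decide the case $L=6$, to find out whether other arrangements can be stable, and to measure the basins of the polygons.

\appendix
\bigskip
\begin{center}\Large\textbf{APPENDICES}\end{center}

\section{A necessary condition for stability}\label{app:small}

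For $A\succ0$, the equation $\{A,P\}=F$ has the unique solution $\mathcal L_AF=\int_0^\infty e^{-sA}Fe^{-sA}\,ds$. The map $\mathcal L_A$ preserves the order of symmetric matrices, and $\mathcal L_AI=\frac12A^{-1}$, $\mathcal L_AA=\frac12I$.

\begin{lemma}\label{lem:A}
Let $\eta,\sigma>0$. A fixed point at which two units coincide is unstable. At every other fixed point, $A\succ0$ and $P\succ0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:diag}, $D_i\le-\tau J_{ii}<0$ at a fixed point. Suppose that $\lambda_i=\lambda_k$ with $i\neq k$. Put $e=e_i-e_k$ and $q_e=e^\top Q^\perp e$. By~\eqref{eq:perp},
\[
 \dot q_e=-2e^\top AQ^\perp e+\phi,\qquad
 \phi=\eta\langle(\Delta^2+\sigma^2)(g'(\lambda_i)-g'(\lambda_k))^2\rangle .
\]
At the fixed point $Q^\perp e=0$ and $Ae=D_ie$, so the first term has differential $-2D_i\,dq_e$. On all states, $0\le\phi\le C(q_e+|R^\top e|^2)$, and the upper bound vanishes at the fixed point. In the coordinates $(R,Q^\perp)$, the differential $d\phi$ thus vanishes on variations of $R$, and lies between $0$ and $C\,dq_e$ on positive semidefinite variations of $Q^\perp$. Hence $d\phi=c\,dq_e$ with $c\ge0$. So $dq_e$ is a left eigenvector of the Jacobian, with eigenvalue $c-2D_i>0$.

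Now suppose that no two units coincide. At a fixed point, every $e\in\RR^K$ satisfies
\begin{equation}\label{eq:lyap}
 2e^\top AQ^\perp e=\eta\Big\langle(\Delta^2+\sigma^2)\Big(\sum_ie_ig'(\lambda_i)\Big)^2\Big\rangle .
\end{equation}
If $\lambda_i=-\lambda_k$ with $i\ne k$, the sum of the $i$th and $k$th coordinate vectors makes the left side zero and the right side positive. So the fields are distinct up to sign. The functions $g'(\lambda_i)\propto e^{-\lambda_i^2/2}$ are then linearly independent, as one sees on a line of inputs along which the $\lambda_i^2$ are distinct. The right side of~\eqref{eq:lyap} is therefore positive for $e\ne0$. Taking $e$ to be an eigenvector of $A$ gives $A\succ0$, and then $P=\mathcal L_A\hat F\succ0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
If the fixed point is not unstable, then $J\succ-D\succeq\tau\diag J$. Hence
\[
 \frac2\pi\frac{2\tau}{\sqrt{1+2q}}\le\tau(J_{ii}+J_{kk})
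 <\langle(g'(\lambda_i)-g'(\lambda_k))^2\rangle
 \le\frac{\langle(\lambda_i^2-\lambda_k^2)^2\rangle}{2\pi}\le\frac2\pi q^2 ,
\]
where we used $\langle(\lambda_i^2-\lambda_k^2)^2\rangle\le3Q_{ii}^2+3Q_{kk}^2-2Q_{ii}Q_{kk}\le4q^2$.
\end{proof}

\section{The linearised equations of motion}\label{app:lin}

From now on $M$, $L$ and $\sigma$ are fixed and $\tau\to0$, so that $\eta\asymp\tau$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $\tau$. Estimates on perturbations are uniform in the perturbation. A dot and $|\cdot|$ denote Euclidean, Frobenius or Hilbert inner products and norms.

\subsection{Effective weights}

For $P\succeq0$, let $W=(R,P^{1/2})$. In the appendices, $w_i\in\RR^M\oplus\RR^K$ denotes the $i$th row of $W$, and $B_m$ the $m$th coordinate vector of $\RR^M$. The fields can be realised as
\[
 \nu_m=B_m\cdot x,\qquad\lambda_i=w_i\cdot x+\sqrt\tau\,x_i',
\]
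with independent standard Gaussian vectors $x,x'$. This defines $\epsilon_g$ for any matrix $W=(R,W^\perp)$, and integration by parts gives $\nabla\epsilon_g=(-\dot R,AW^\perp)$.

Put $\gamma_i=(1+\tau+|w_i|^2)^{-1/2}$, $\Gamma=\diag(\gamma_i)$, $v_i=\gamma_iw_i$ and $b_m=B_m/\sqrt2$. Write $\arcsin s=\sum_{k\text{ odd}}c_ks^k$, where $c_k>0$, and define
\[
 \Phi(v)=\bigoplus_{k\text{ odd}}\sqrt{c_k}\,v^{\otimes k},\qquad
 \Psi=\sum_i\Phi(v_i)-\sum_m\Phi(b_m).
\]
The map $\Phi$ is odd and smooth for $|v|<1$, and $\Phi(v)\cdot\Phi(v')=\arcsin(v\cdot v')$. We identify symmetric tensors with homogeneous polynomials in $x$. The standard integral~\cite{Saad} $\langle g(\lambda_i)g(\lambda_k)\rangle=\frac2\pi\arcsin(\gamma_i\gamma_kQ_{ik})$ and its analogues for teacher fields give
\begin{equation}\label{eq:U}
 \pi\epsilon_g=U(v)\equiv|\Psi|^2+\sum_ih(|v_i|^2),\qquad
 h(s)=\arcsin\frac{s+\tau}{1+\tau}-\arcsin s .
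\end{equation}
On compact subsets of $[0,1)$ we have $h(s)=\tau\sqrt{(1-s)/(1+s)}+O(\tau^2)$, also after differentiation. In particular $h'=-\tau(1+o(1))$ and $h''=\tau(1+o(1))$ when $s\to0$.

At a fixed point near $\Xo$ with $A\succ0$, writing $\nabla_i$ for the gradient in $w_i$,
\begin{equation}\label{eq:virial}
 \nabla_i\epsilon_g\cdot B_m=0,\qquad\nabla_i\epsilon_g\cdot w_k=(AP)_{ik},\qquad
 |AP|\le|F|\lesssim\tau^2+\tau|\Psi|^2 .
\end{equation}
The first inequality follows by writing $\{A,P\}=F$ in an eigenbasis of $A$. The second follows from $F=\hat F$ and $|G|\lesssim\epsilon_g$.

\subsection{A bilinear form that controls the Jacobian}

When $P\succ0$, each perturbation can be written uniquely as $(\delta R,\delta P)$ with $\delta P=\{S,P\}$ and $S$ symmetric. We represent it by the variation
\[
 Z=(\delta R,\,SP^{1/2})
\]
of $W$, with rows $z_i$. The resulting norm $|Z|$ is, on the $P$ component, that of the Bures--Wasserstein metric~\cite{Bhatia}. Let $d_i$ and $\delta\Psi=\sum_i\Phi'(v_i)d_i$ be the induced variations of $v_i$ and $\Psi$. Note that $|d_i|\asymp|z_i|$. Define
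\[
 \nn(Z)=|\delta\Psi|+\sqrt\tau|Z|,\qquad
 \psi_i=(1-|v_i|^2)\Phi'(v_i)v_i,\qquad f(v)=\Psi\cdot\Phi(v).
\]
Here $\psi_i$ is the derivative of $\Phi(v_i)$ under dilation of $w_i$, and $\Psi$ is held fixed in $f$.

We call a family of fixed points \emph{tame} if it converges to $\Xo$, has $A\succ0$, and satisfies, for some $c>0$,
\[
 |\Psi|^2\lesssim\tau^{1+c},\qquad |v_i|\lesssim\tau^c\quad\text{and}\quad|\nabla^2f(v_i)|\lesssim\tau\quad(i>M).
\]

\begin{lemma}\label{lem:K}
For a tame family, $|\nabla f(v_i)|\lesssim\tau$ for all $i$, $|z_m|\lesssim\nn(Z)$ for $m\le M$, and
\begin{equation}\label{eq:holder}
 \langle\Delta^2\ell^2\rangle\lesssim\tau\langle\ell^2\rangle\quad\text{for every linear function $\ell$ of $(x,x')$.}
\end{equation}
The linearised dynamics satisfy $\dot Z\cdot Z^\circ=-\frac2\pi\KK(Z,Z^\circ)$ for every perturbation $Z^\circ$, where
\begin{equation}\label{eq:K}
 \KK(Z,Z^\circ)=\frac\pi2\nabla^2\epsilon_g[Z,Z^\circ]+\frac\pi2\tr(APSS^\circ)
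 -\tau\,\delta\Psi\cdot\sum_iS^\circ_{ii}\psi_i+O\big(\tau^{3/2}|S^\circ|\,\nn(Z)\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:constants}
 \frac\pi2\tr(APS^2)\ge(3^{-1/2}-o(1))\tau^2|S|^2,\qquad
 \Big|\sum_iS_{ii}\psi_i\Big|\le(3^{-3/4}+o(1))|S| .
\end{equation}
\end{lemma}

\begin{proof}
We have $|\nabla\epsilon_g|^2=\tr(A^2P)=\frac12\tr(AF)\lesssim\tau^2$. Since $\frac12\nabla_{v_i}U=\nabla f(v_i)+h'v_i$, the first claim follows.

For the second, take an odd $k\ge3$ with $c(k-1)\ge\frac12$. The degree-$k$ part of $\delta\Psi$ is a fixed multiple of $\sum_i(v_i\cdot x)^{k-1}(d_i\cdot x)$. The superfluous units contribute $O(\sqrt\tau|Z|)$. The rest is a uniformly injective function of $(d_m)_{m\le M}$, because at $v_m=b_m$ different units contribute different monomials.

Let $\bar\Delta$ be the average of $\Delta$ over $x'$. Averaging turns $g(\lambda_i)$ into $g(w_i\cdot x/\sqrt{1+\tau})$, so the arcsine formula gives $\langle\bar\Delta^2\rangle=\frac2\pi|\Psi|^2$ and $\langle(\delta\bar\Delta)^2\rangle=\frac2\pi|\delta\Psi|^2$. As $g$ and $g'$ are Lipschitz, $\Delta-\bar\Delta$ is $O(\sqrt\tau)$ in $L^4$, and $\delta\Delta-\delta\bar\Delta$ is $O(\sqrt\tau|Z|)$ in $L^2$. As $\bar\Delta$ is bounded, H\"older's inequality with exponent $1+c$ gives $\langle\bar\Delta^2\ell^2\rangle\lesssim|\Psi|^{2/(1+c)}\langle\ell^2\rangle$. This proves~\eqref{eq:holder}. Differentiating the definition of $G$ now gives
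\[
 |\delta G|\lesssim\langle|\Delta\,\delta\Delta|\rangle+\sum_i\langle\Delta^2|z_i\cdot x|\rangle\lesssim\sqrt\tau\,\nn(Z).
\]

Integration by parts in $x_i'$ gives $w_i\cdot\nabla_i\epsilon_g=-(1+\tau)D_i-\tau J_{ii}$. Comparing with~\eqref{eq:U} and differentiating,
\[
 \frac\pi2\delta D_i=-\delta\Psi\cdot\psi_i-\Psi\cdot\delta\psi_i+O(\tau|Z|).
\]
Here $|\Psi\cdot\delta\psi_i|\lesssim(|\nabla f(v_i)|+|\nabla^2f(v_i)|)|z_i|$. This is $O(\tau|Z|)$ for $i>M$ and $O(|\Psi|\,\nn(Z))$ for $i\le M$. In both cases it is $O(\sqrt\tau\,\nn(Z))$.

Next, $\dot Z\cdot Z^\circ=\delta\dot R\cdot\delta R^\circ+\frac12\tr(S^\circ\delta\dot P)$, while
\[
 \nabla^2\epsilon_g[Z,Z^\circ]=-\delta\dot R\cdot\delta R^\circ+\tr(\delta A\,PS^\circ)+\tr(ASPS^\circ).
\]
Linearising~\eqref{eq:P} therefore yields
\[
 -\dot Z\cdot Z^\circ=\nabla^2\epsilon_g[Z,Z^\circ]+\tr(APSS^\circ)-\tfrac12\tr(S^\circ\delta F).
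\]
Substituting $\delta F=\eta\,\delta G-2\tau\,\delta D$ proves~\eqref{eq:K}.

Finally, $\tr(APS^2)=\frac12\tr(FS^2)\ge\tau^2\min_iJ_{ii}\,|S|^2$, and $\min_iJ_{ii}\to2/(\pi\sqrt3)$. Differentiating the arcsine kernel gives
\begin{equation}\label{eq:psi}
 \Phi'(v_k)d_k\cdot\psi_i=(1-|v_i|^2)\,\big(1-(v_i\cdot v_k)^2\big)^{-3/2}\,d_k\cdot v_i .
\end{equation}
Hence $\psi_i\cdot\psi_k$ tends to $3^{-3/2}$ if $i=k\le M$, and to zero otherwise. This proves~\eqref{eq:constants}.
\end{proof}

\section{Construction of the polygons}\label{app:exist}

\subsection{The fixed-point equations in the coordinates $v$}

Let $r_i\in\RR^M$ be the teacher component of $v_i$, and let $\tilde P=\Gamma P\Gamma$ be the Gram matrix of the remaining components. When all $|v_i|<1$, these data determine the state, since $\gamma_i^2=(1-|v_i|^2)/(1+\tau)$. Put
\[
 \chi(s)=(1-s^2)^{-1/2},\qquad\tilde A_{ik}=\chi(v_i\cdot v_k)+h'(|v_i|^2)\delta_{ik}.
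\]
Then $\frac12\nabla_{v_i}U=\sum_k\tilde A_{ik}v_k-\sum_m\chi(v_i\cdot b_m)b_m$. Let $\mathsf t_i$ be the teacher component of this vector. The chain rule $\pi\nabla_i\epsilon_g=\gamma_i(I-v_iv_i^\top)\nabla_{v_i}U$ gives
\begin{equation}\label{eq:AAt}
 A=\frac2\pi\Gamma\big(\tilde A-\diag(\vartheta_i)\big)\Gamma,\qquad
 \vartheta_i=\tfrac12v_i\cdot\nabla_{v_i}U=r_i\cdot\mathsf t_i+(\tilde A\tilde P)_{ii},
\end{equation}
first for $P\succ0$ and then for $P\succeq0$ by continuity. It also shows that $\dot R=0$ is equivalent to $\mathsf t_i=\vartheta_ir_i$ for all $i$, that is, to
\begin{equation}\label{eq:Req}
 \mathsf t_i=\frac{(\tilde A\tilde P)_{ii}}{1-|r_i|^2}\,r_i .
\end{equation}

We look for a state that is invariant under the dihedral relabellings of each polygon. (For the use of symmetry to decompose Hessians of shallow networks, see~\cite{Arjevani}.) Let $V_0\subset\RR^K$ consist of the vectors that are constant on each polygon. For $p=2,4,\dots,n_\beta-1$, let $V_{\beta,p}$ be the plane of vectors supported on polygon $\beta$ that is spanned by $\cos(2\pi pi/n_\beta)$ and $\sin(2\pi pi/n_\beta)$. Since $n_\beta$ is odd, these spaces form an orthogonal decomposition of $\RR^K$. An invariant symmetric matrix preserves $V_0$ and is a scalar on each plane. We call $V_\beta=V_{\beta,n_\beta-1}$ the \emph{soft} plane. It carries the frequencies $\pm1$ modulo $n_\beta$.

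Define a positive operator $A_0$ on $V_0$ by
\[
 a^\top A_0a=\Big(\sum_{i\le K}a_i\Big)^2+\Big(\frac2{\sqrt3}-1\Big)\sum_{m\le M}a_m^2+\frac14\sum_\beta n_\beta^2\bar\rho_\beta^2a_\beta^2 .
\]
Here $a_\beta$ is the value of $a$ on polygon $\beta$, and the last sum is omitted in case (I). In both cases, the linear forms that are squared are coordinates on $V_0$. Since $n_\beta\ge7$ in case (II), we have $A_0\gtrsim\tau^{1/3}I$.

Put $\xi_m=r_m-b_m$ for $m\le M$ and $\xi_i=r_i$ otherwise. For a constant $C_0$ to be chosen, let $\mathcal C$ be the compact convex set of invariant data such that
\begin{equation}\label{eq:box}
\begin{gathered}
 \tilde P=\tfrac12n_\beta\rho_\beta\ \text{on }V_\beta,\quad\tfrac12\le\rho_\beta/\bar\rho_\beta\le2,\qquad
 0\le\tilde P\le C_0\tau^2\bar\rho_\beta^{-p}\ \text{on }V_{\beta,p}\quad(p\le n_\beta-3),\\
 0\preceq\tilde P\preceq C_0\tau^2A_0^{-1}\ \text{on }V_0,\qquad\tr(\xi^\top A_0\xi)\le C_0\tau^2 .
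\end{gathered}
\end{equation}
Implicit constants may depend on $C_0$, while $C_1$ below does not.

\subsection{Estimates on $\mathcal C$}

Let $E_\beta=\{0\}\oplus V_\beta$, a plane in the space of effective weights. Units outside polygon $\beta$ have no component in $E_\beta$. For units inside it, the components $u_i$ of $v_i$ in $E_\beta$ satisfy $u_i\cdot u_k=\rho_\beta\cos(2\pi(i-k)/n_\beta)$. Define the ideal configuration $v^0$ by $v_m^0=b_m$, by $v_i^0=u_i$ on the polygons, and by zero for the single unit. Since $\rho_\beta^{n_\beta-1}\asymp\tau$, Eq.~\eqref{eq:box} gives
\begin{equation}\label{eq:close}
 |v-v^0|=o(\sqrt\tau),\qquad|v_m-b_m|\lesssim\tau,\qquad|\xi|\lesssim\tau^{5/6}.
\end{equation}
Overlaps $v_i\cdot v_k$ between superfluous units in different groups are $O(\tau^{5/3})$. Those between a superfluous and a specialised unit are $O(\tau^{5/6})$.

For a polygon with $n$ sides, $\sum_iu_i^{\otimes k}=0$ for odd $k<n$, because a sum of $k$ signs is then never a multiple of $n$. The vectors $\Psi_\beta=\sum_{i\in\beta}\Phi(u_i)$ are mutually orthogonal, and their degree-$n_\beta$ parts give
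\begin{equation}\label{eq:Psib}
 |\Psi_\beta|^2=(1+o(1))\,c_{n_\beta}n_\beta^2\,2^{1-n_\beta}\rho_\beta^{n_\beta}
 =(1+o(1))\,\tau\rho_\beta(\rho_\beta/\bar\rho_\beta)^{n_\beta-1}.
\end{equation}
By~\eqref{eq:close}, $|\Psi|^2=o(\tau)$. Thus $\pi\epsilon_g=\tau(L+M/\sqrt3+o(1))$, and $\hat F\preceq C_1\tau^2I$ for small $\tau$.

At $v^0$, the matrix $\chi(v_i\cdot v_k)$ equals $(1+o(1))A_0$ as a quadratic form on $V_0$. Expanding $\chi$ in powers of the cosine shows that its eigenvalue on $V_{\beta,p}$ is
\begin{equation}\label{eq:eig}
 (1+o(1))\,n_\beta\binom{p}{p/2}(\rho_\beta/4)^p .
\end{equation}
This matrix is the Gram matrix of a smooth feature map, built like $\Phi$. Passing from $v^0$ to $v$ therefore changes the square root of its quadratic form by $o(\sqrt\tau)$ on unit vectors. All its eigenvalues are $\gtrsim\tau$, so the same asymptotics hold at $v$. It follows that $\tilde A=(1+o(1))A_0$ on $V_0$, that $\tilde A\asymp\rho_\beta^p$ on $V_{\beta,p}$ for $p\le n_\beta-3$, and that
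\begin{equation}\label{eq:soft}
 \tilde A=\tau\big[(\rho_\beta/\bar\rho_\beta)^{n_\beta-1}-1+o(1)\big]\quad\text{on }V_\beta .
\end{equation}
In particular, $\tilde A\tilde P=o(\tau)$ and $\tilde A\xi=O(\tau)$.

Now write $\mathsf t_i=(\tilde A\xi)_i+\sum_m[\tilde A_{im}-\chi(v_i\cdot b_m)]b_m$. For $i\ne m$ the bracket is $O(\tau^{11/6})$, since $\chi'(0)=0$. For $i=m$ it is $\chi'(\frac12)\,b_m\cdot\xi_m+h'(\frac12)+O(\tau^2)$. Hence $\mathsf t_i=O(\tau)$, so $\vartheta_i=O(\tau)$ for all $i$ and $\vartheta_i=o(\tau)$ for $i>M$. The matrix $\tilde A-\diag(\vartheta_i)$ thus has the asymptotics just found for $\tilde A$. Moreover, Eq.~\eqref{eq:Req} takes the form
\begin{equation}\label{eq:xi}
 (\tilde A\xi)_i+\mathbf 1_{i\le M}\,\chi'(\tfrac12)(b_i\cdot\xi_i)b_i=\phi_i,\qquad
 \phi_i=\begin{cases}-h'(\frac12)b_i+o(\tau),&i\le M,\\ O(\tau^{11/6}),&i>M,\end{cases}
\end{equation}
where $\phi$ is continuous on $\mathcal C$ and its columns lie in $V_0$.

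\subsection{Existence}

We define a map on $\mathcal C$. Evaluate $A$, $\tilde A$, $\Gamma$, $\hat F$ and $\phi$ at the given point, and make three replacements.
\begin{enumerate}
\item On the complement of the soft planes, where $A\succ0$, replace $\tilde P$ by $\Gamma(\mathcal L_A\hat F)\Gamma$. This lies between $0$ and $\frac12C_1\tau^2\Gamma A^{-1}\Gamma$.
\item Replace $\xi$ by the solution of the linear system~\eqref{eq:xi}. Its operator is $\succeq\frac12A_0$ on each column. For small $\tau$, the norm of $A_0^{-1/2}\phi$ is at most $\tau$ times a constant independent of $C_0$.
\item Replace $\rho_\beta$ by the point of $[\bar\rho_\beta/2,2\bar\rho_\beta]$ nearest to $\rho_\beta-\kappa_\beta$, where $\kappa_\beta$ is the scalar $A-\frac12\hat FP^{-1}$ on $V_\beta$.
\end{enumerate}
For $C_0$ large and then $\tau$ small, this is a continuous map from $\mathcal C$ to itself. It has a fixed point by Brouwer's theorem. By~\eqref{eq:AAt} and~\eqref{eq:soft},
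\[
 \kappa_\beta=\tfrac2\pi\tau\big[(\rho_\beta/\bar\rho_\beta)^{n_\beta-1}-1+o(1)\big].
\]
So the third step fixes neither endpoint of the interval. Hence $\kappa_\beta=0$ and $\rho_\beta/\bar\rho_\beta\to1$. The resulting state satisfies~\eqref{eq:fp}, and it has $A\succ0$ and $P=\mathcal L_A\hat F\succ0$.

\subsection{Finer properties of the fixed point}

\begin{lemma}\label{lem:fine}
These fixed points are tame, with $|\nabla^2f(v_i)|\lesssim\tau$ for every $i$. Their overlaps and error are as stated in Theorem~\ref{thm:main}. In addition:
\begin{enumerate}
\item[(a)] $\tilde A\gtrsim\tau^2/\rho_\beta$ on $V_\beta$.
\item[(b)] $|r_i|\lesssim\tau$ for $i>M$. In case (II), the common value $r_\beta$ of $r_i$ on polygon $\beta$ is $O(\tau^{3/2})$.
\item[(c)] For $i$ in polygon $\beta$, $k$ in another polygon $\beta'$, and $m\le M$,
\[
 v_i\cdot v_k=o\big(\tau^2/(\rho_\beta\rho_{\beta'})\big),\qquad v_i\cdot(v_m-b_m)=o(\tau^2/\rho_\beta).
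\]
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:close}, $\Psi-\sum_\beta\Psi_\beta=\sum_i\Phi'(v_i^0)(v_i-v_i^0)+o(\tau)$. By~\eqref{eq:box}, the degree-one part of the sum and the terms $i\le M$ are $O(\tau)$. On a polygon, the Fourier mode of $v-v^0$ with even frequency $p\ge2$ first contributes in degree $p+1$. It is thus multiplied by $O(\rho_\beta^{p/2})$, and its size is $O(\tau\rho_\beta^{-p/2})$. The soft mode of $v-v^0$ is zero. The constant mode has size $O(\tau/\rho_\beta)$, and is multiplied by $O(\rho_\beta)$ in degrees at least three. Therefore
\[
 \Psi=\sum_\beta\Psi_\beta+O(\tau).
\]
The function $\Psi_\beta\cdot\Phi(v)=\sum_{i\in\beta}\arcsin(u_i\cdot v)$ depends only on the component of $v$ in $E_\beta$, and its Taylor series starts in degree $n_\beta$. Its Hessian is $O(\rho_\beta^{n_\beta-1})=O(\tau)$ at the units of polygon $\beta$ and zero at all other units. This proves the bound on $\nabla^2f$ and, with~\eqref{eq:Psib}, tameness.

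Also $|\Psi|^2=(1+o(1))\tau\sum_\beta\rho_\beta+O(\tau^2)$. The term $h(|v_i|^2)$ equals $\tau(1-\rho_\beta+o(\rho_\beta))$ on polygon $\beta$, $\tau/\sqrt3+O(\tau^2)$ for specialised units, and $\tau+O(\tau^2)$ for the single unit. Substitution in~\eqref{eq:U} gives~\eqref{eq:error}.

(a) On $V_\beta$ we have $A=\frac12\hat FP^{-1}\gtrsim\tau^2/\rho_\beta$. Also $\vartheta_i$ is a positive multiple of $w_i\cdot\nabla_i\epsilon_g=\frac12F_{ii}>0$. Now use~\eqref{eq:AAt}.

(b) In case (I), $A_0\asymp I$ and~\eqref{eq:box} suffices. In case (II), subtract the row of the single unit in~\eqref{eq:xi} from a row of polygon $\beta$. This gives
\[
 \tfrac14n_\beta\rho_\beta^2(1+o(1))\,r_\beta=O(\tau|\xi|+\tau^{11/6})=O(\tau^{11/6}),
\]
so $r_\beta=O(\tau^{3/2})$. The bound for the single unit follows, since $\sum_i\xi_i$ and all $\xi_m$ are $O(\tau)$. Together with~\eqref{eq:box} and~\eqref{eq:close}, this gives the overlaps in Theorem~\ref{thm:main}.

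(c) Teacher components contribute $O(\tau^2)$ to both products, so it suffices to bound $\tilde P_{ik}$ and $\tilde P_{im}$. In case (I), $\tilde P_{im}=O(\tau^2)$ by~\eqref{eq:box}. Consider case (II), and put $|a|_0^2=(\sum_ia_i)^2+\sum_{m\le M}a_m^2$. By~\eqref{eq:AAt}, $|a|_0^2\lesssim a^\top Aa+o(|a|^2)$. Using $g'(\lambda_i)=g'(0)+O(|\lambda_i|)$ for $i>M$ and~\eqref{eq:holder}, we find $a^\top Ga\lesssim\tau|a|_0^2+o(\tau)|a|^2$. As $J_{ii}\to2/\pi$ for $i>M$,
\[
 \pm\big(\hat F-\tfrac4\pi\tau^2I\big)\preceq C\tau^2A+o(\tau^2)I .
\]
Apply $\mathcal L_A$, conjugate by $\Gamma$ and restrict to $V_0$:
\[
 \pm(\tilde P-\tau^2A_0^{-1})\preceq C\tau^2I+o(\tau^2)A_0^{-1}.
\]
The form $A_0$ is diagonal in the coordinates $\sum_ia_i$, $a_m$, $a_\beta$. Thus $(A_0^{-1})_{ik}=(A_0^{-1})_{im}=0$, while $(A_0^{-1})_{ii}\asymp\rho_\beta^{-2}$ and $(A_0^{-1})_{mm}\asymp1$. The claim follows because $\pm X\preceq Y$ implies $|X_{ik}|\le\sqrt{Y_{ii}Y_{kk}}$.
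\end{proof}

\section{Stability of the polygons}\label{app:stable}

We show that $\KK(Z,Z)>0$ for every $Z\ne0$, with no symmetry imposed on $Z$. The linearised flow then strictly contracts $|Z|$, which proves stability. We drop the index $\beta$ when only one polygon is involved.

Let $\BB=\frac12\nabla_v^2U$ and $\delta\Psi[d]=\sum_i\Phi'(v_i)d_i$. We use two expressions for $\BB$. By Lemma~\ref{lem:fine},
\begin{equation}\label{eq:GN}
 \BB(d,d^\circ)=\delta\Psi[d]\cdot\delta\Psi[d^\circ]+O\Big(\tau\sum_i|d_i||d_i^\circ|\Big).
\end{equation}
With $X_{ik}=d_i\cdot v_k+v_i\cdot d_k$, differentiating the arcsines instead gives the exact formula
\begin{equation}\label{eq:Gram}
\begin{split}
 \BB(d,d^\circ)={}&\sum_{i,k}\tilde A_{ik}\,d_i\cdot d_k^\circ+\frac12\sum_{i,k}\chi'(v_i\cdot v_k)X_{ik}X_{ik}^\circ\\
 &+\frac12\sum_ih''(|v_i|^2)X_{ii}X_{ii}^\circ-\sum_{i,m}\chi'(v_i\cdot b_m)(d_i\cdot b_m)(d_i^\circ\cdot b_m).
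\end{split}
\end{equation}

\subsection{Splitting a perturbation}

Regard $d$ as a matrix with rows $d_i$. Let $\Pi_\beta$ project $\RR^K$ onto $V_\beta$, let $\Pi'=I-\sum_\beta\Pi_\beta$, and put $d^{\rm h}=\Pi'd$. On polygon $\beta$, the remainder $d-d^{\rm h}$ is a linear function of $u_i$. Splitting this function according to its values, we write
\[
 d=d^{\rm h}+d^{\rm in}+d^{\rm out}+d'.
\]
Here $d_i^{\rm in}=\Lambda_\beta u_i$ lies in $E_\beta$, and $d_i^{\rm out}=\Lambda_\beta^{\rm out}u_i$ lies in $\RR^M\oplus\bigoplus_{\beta'\ne\beta}E_{\beta'}$. The part $d_i'$ is orthogonal to all these spaces. Define
\[
 H=\Big|\sum_i\Phi'(v_i^0)d_i^{\rm h}\Big|,\qquad\mu_\beta=|\Lambda_\beta|,\qquad
 \omega=\sum_\beta|\Lambda_\beta^{\rm out}|,\qquad
 \sft=\tau\omega+\sqrt\tau\sum_\beta\rho_\beta\mu_\beta .
\]

The symmetry of $S$ restricts these parts. The $\RR^K$ component of $d$ is $\Sigma Y$, where $Y=\Gamma P^{1/2}$ and $\Sigma=\Gamma(S-\Theta)\Gamma^{-1}$, with $\Theta=\diag(\gamma_iv_i\cdot z_i)$. The matrices $\Gamma$ and $Y$ commute with each $\Pi_\beta$ and are scalars on $V_\beta$. Hence $\Lambda_\beta$ is symmetric, and $|\Pi_\beta\Sigma\Pi'|\asymp|\Pi'\Sigma\Pi_\beta|\lesssim|d^{\rm h}|/\sqrt{\rho_\beta}$. Since $|Y\Pi'|=o(\sqrt\tau)$ by~\eqref{eq:close},
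\begin{equation}\label{eq:dprime}
 |d_i'|=o\big(\sqrt{\tau/\rho_\beta}\big)\,|d^{\rm h}|\qquad(i\in\beta).
\end{equation}

\subsection{The stiff modes}

\begin{lemma}\label{lem:hard}
We have $|d_m^{\rm h}|\lesssim H$ for $m\le M$, $\sqrt\tau|d_i^{\rm h}|\lesssim\rho_\beta H$ on polygon $\beta$, and $\sqrt\tau|d^{\rm h}|=o(H)$. The Fourier modes $0,\pm2$ of $d^{\rm h}$ on polygon $\beta$ are $O(H/\rho_\beta)$ in case (I) and $O(H/\rho_\beta^2)$ in case (II).
\end{lemma}

\begin{proof}
For each fixed $j\ge0$, the coefficients of $\sum_i(v_i^0\cdot x)^{2j}(d_i^{\rm h}\cdot x)$ are $O(H)$. Taking $j=0$ gives $\sum_id_i^{\rm h}=O(H)$. For $j\ge1$, a specialised unit or a polygon contributes only monomials of degree at least $2j$ in its own coordinates. These sets of monomials are disjoint, so each contribution is $O(H)$ separately. In particular $|d_m^{\rm h}|\lesssim H$.

On one polygon, choose a complex coordinate $\zeta$ on its plane with $u_l\cdot x=\sqrt\rho\operatorname{Re}(e^{-2\pi\mathrm il/n}\zeta)$. Write $d_l^{\rm h}=\sum_p\hat d_p\,e^{2\pi\mathrm ipl/n}$, with $p$ even, $|p|\le n-3$ and $\hat d_{-p}=\overline{\hat d_p}$. For $2\le2j\le n-3$, the polygon contributes
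\[
 n(\rho/4)^j\sum_{|p|\le2j}\binom{2j}{j+p/2}\zeta^{j+p/2}\bar\zeta^{j-p/2}\,(\hat d_p\cdot x).
\]
Write $\hat d_p\cdot x=\mathsf a_p\zeta+\mathsf b_p\bar\zeta+\mathsf c_p\cdot x$, with $\mathsf c_p$ orthogonal to the plane. Taking $2j=p$ and reading off the monomials divisible by $\zeta^p$ gives
\[
 |\mathsf a_p|+|\mathsf c_p|+|\mathsf b_p+p\,\mathsf a_{p-2}|\lesssim\rho^{-p/2}H\qquad(2\le p\le n-3).
\]
Thus $|\hat d_p|\lesssim\rho^{-p/2}H$ for $p\ge4$.

In case (I), the bounds on $\sum_id_i^{\rm h}$ and $d_m^{\rm h}$ give $|\hat d_0|\lesssim H$. Hence $|\hat d_2|\lesssim H/\rho$ if $n\ge5$, while this mode is absent if $n=3$.

In case (II), $j=1$ also gives $|\mathsf c_0|\lesssim H/\rho$. The coefficient of $\zeta^3\bar\zeta^2$ for $j=2$ gives $|4\mathsf b_2+6\mathsf a_0|\lesssim H/\rho^2$. Together with the bound on $\mathsf b_2+2\mathsf a_0$, this yields $|\hat d_0|+|\hat d_2|\lesssim H/\rho^2$.

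As $n\ge7$ in case (II), in both cases $|d_l^{\rm h}|\lesssim\rho^{-(n-3)/2}H\asymp\rho H/\sqrt\tau$. Finally, the single unit is controlled by $\sum_id_i^{\rm h}=O(H)$.
\end{proof}

Put $\tilde d=d^{\rm h}+d'$ and $d^{\rm s}=d^{\rm in}+d^{\rm out}$. By~\eqref{eq:dprime}, $|d_i'|=o(H/\sqrt{\rho_\beta})$ on polygon $\beta$. Since $\tau\lesssim\rho_\beta^2$,
\begin{equation}\label{eq:sizes}
 \sqrt\tau|\tilde d|=o(H),\qquad\sqrt\tau|\tilde d_i|=o(\sqrt{\rho_\beta}H)\quad(i\in\beta),\qquad\tau|d^{\rm s}|=o(\sft).
\end{equation}
The part $d'$ has zero sum on each polygon, and $\Phi'(v_i)=\Phi'(0)+O(\rho_\beta)$ there. So $\delta\Psi[d']=o(H)$. Using~\eqref{eq:close} and~\eqref{eq:GN}, we conclude that
\begin{equation}\label{eq:hh}
 |\delta\Psi[\tilde d]|=(1+o(1))H,\qquad\BB(\tilde d,\tilde d)=(1+o(1))H^2 .
\end{equation}

\subsection{The soft modes}

We claim that
\begin{equation}\label{eq:ss}
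 \BB(d^{\rm s},d^{\rm s})\gtrsim\sft^2 .
\end{equation}
We use~\eqref{eq:Gram}. By Lemma~\ref{lem:fine}(a), its first term is $\gtrsim\tau^2\omega^2$. Within a polygon, the symmetry of $\Lambda$ gives
\begin{equation}\label{eq:X}
 X_{ik}=(\tr\Lambda)\,u_i\cdot u_k+\rho\operatorname{Re}\big(z\,e^{2\pi\mathrm i(i+k)/n}\big)+(\theta_i+\theta_k),
\end{equation}
where $|\tr\Lambda|+|z|\asymp\mu$ and $\theta_i=r_\beta\cdot d_i^{\rm out}=O(\tau\sqrt\rho\,\omega)$. The $h''$ term of this polygon is thus at least $c\tau\rho^2\mu^2-O(\tau^3\omega^2)$. It remains to bound the $\chi'$ terms below by $-o(\sft^2)$.

\emph{Two units of one polygon.} The matrix $\chi'(v_i\cdot v_k)$ is circulant and $O(\rho)$. It is positive semidefinite, because $\chi'$ has nonnegative Taylor coefficients. Under $(i,k)\mapsto(i+1,k+1)$, the three terms in~\eqref{eq:X} have frequencies $0$, $\pm2$ and $\pm1$. Their cross terms therefore vanish, except for the one between the last two when $n=3$. That exception is $O(\rho^{5/2}\mu\tau\omega)=o(\sft^2)$, since then $\rho\asymp\sqrt\tau$. The square of the first term contributes a nonnegative amount by the Schur product theorem. The square of the second contributes $\frac12\rho^2|z|^2\sum_{i,k}\chi'(v_i\cdot v_k)\ge0$ to the sum, as $n$ does not divide $4$. The square of the third contributes $O(\rho^2\tau^2\omega^2)$.

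\emph{Superfluous units of different groups.} For two polygons, $|X_{ik}|\lesssim\sqrt{\rho_\beta\rho_{\beta'}}\,\omega$, so Lemma~\ref{lem:fine}(c) makes the term $o(\tau^2\omega^2)$. For a polygon and the single unit, $|X_{ik}|\lesssim\tau\omega$ and $\chi'(v_i\cdot v_k)=o(1)$.

\emph{A polygon unit and a specialised unit.} Together with the last sum in~\eqref{eq:Gram}, these terms are
\[
 \chi'(v_i\cdot v_m)(d_i^{\rm out}\cdot v_m)^2-\chi'(v_i\cdot b_m)(d_i^{\rm out}\cdot b_m)^2 .
\]
By~\eqref{eq:close} and Lemma~\ref{lem:fine}(b,c), their size is $\lesssim(|v_i\cdot(v_m-b_m)|+\tau^2)\rho\,\omega^2=o(\tau^2\omega^2)$. This proves~\eqref{eq:ss}.

\subsection{The coupling between soft and stiff modes is negligible}

We claim that
\begin{equation}\label{eq:sh}
 \BB(d^{\rm s},\tilde d)=o(\sft H).
\end{equation}

Consider first the part of $d^{\rm in}$ on one polygon, and use~\eqref{eq:GN}. Since $\Phi''(0)=0$, replacing $v_i$ by $u_i$ changes $\delta\Psi[d^{\rm in}]$ by $o(\sqrt\tau\rho\mu)$, which contributes $o(\sft H)$. After this replacement, its inner product with $\Phi(v)$ is
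\[
 \sum_{i\in\beta}\chi(u_i\cdot v)\,(\Lambda u_i\cdot v).
\]
This function depends only on the component of $v$ in $E_\beta$ and starts in degree $n$. Its gradient is $O(\tau\sqrt\rho\,\mu)$ at the units of the polygon and zero at all other units. Both remaining terms in~\eqref{eq:GN} are therefore $O(\tau\sqrt\rho\,\mu\sum_{i\in\beta}|\tilde d_i|)$. This is $o(\sft H)$ by~\eqref{eq:sizes}.

For $d^{\rm out}$, use~\eqref{eq:Gram}. The $\tilde A$ term vanishes, because $d^{\rm h}$ has different Fourier modes and $d'$ has orthogonal values. Pairs within one polygon contribute
\[
 \sum_{i\in\beta}\tilde d_i\cdot\sum_{k\in\beta}\chi'(v_i\cdot v_k)(\theta_i+\theta_k)\,v_k .
\]
Replacing the last factor by $u_k$ costs $O(\tau^{3/2}\omega|\tilde d|)$. The inner sum then lies in $E_\beta$, has size $O(\rho^2|r_\beta|\omega)$, and contains only the frequencies $0,\pm2$ in $i$. By Lemmas~\ref{lem:fine}(b) and~\ref{lem:hard}, the result is $O(\rho\tau\omega H)$ in case (I) and $O(\tau^{3/2}\omega H)$ in case (II).

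The $h''$ term is $O(\tau^2\omega|\tilde d|)$. Pairs of superfluous units in different groups contribute $O(\tau^{5/3}\omega|\tilde d|)$. The remaining terms, for $i$ in a polygon and $m\le M$, are
\[
 \chi'(v_i\cdot v_m)(d_i^{\rm out}\cdot v_m)(\tilde d_i\cdot v_m+v_i\cdot\tilde d_m)
 -\chi'(v_i\cdot b_m)(d_i^{\rm out}\cdot b_m)(\tilde d_i\cdot b_m).
\]
The part containing $\tilde d_m$ is $O(\tau\rho\,\omega H)$, since $v_i\cdot v_m=O(\tau)$. The rest has size $\lesssim(|v_i\cdot(v_m-b_m)|+\tau^2)\omega|\tilde d|\lesssim\tau^{3/2}\omega|\tilde d|$. By~\eqref{eq:sizes}, all these contributions are $o(\tau\omega H)$. This proves~\eqref{eq:sh}.

\subsection{End of the proof of Theorem~\ref{thm:main}}

We return to the coordinates $w$. The second derivative of $v_i$ along $z_i$ has the form $O(|z_i|)z_i+O(|z_i|^2)w_i$, with scalar coefficients. By the chain rule and~\eqref{eq:virial}, $\nabla_{v_i}U=O(1)\nabla_i\epsilon_g+O(\tau^2)w_i$, again with scalar coefficients. Also $\nabla_i\epsilon_g\cdot z_i=(APS)_{ii}$. Hence
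\[
 \frac\pi2\nabla^2\epsilon_g[Z,Z]=\BB(d,d)+O\big(\tau^2|Z|^2+\tau^2|Z||S|\big).
\]
By~\eqref{eq:sizes}, $\tau|Z|=o(H+\sft)$. At $v^0$, the vector $\delta\Psi[d^{\rm s}]$ starts in degree $n_\beta$ on each polygon. With~\eqref{eq:close}, this gives $|\delta\Psi[d^{\rm s}]|\lesssim\sqrt\tau|d^{\rm s}|$ at $v$. Thus $\sqrt\tau\,\nn(Z)=o(H+\sft)$.

The invariant matrix $\chi(v_i\cdot v_k)^3$ is $O(\tau)$ on each soft plane, by the argument used for~\eqref{eq:eig}. So~\eqref{eq:psi} gives $\delta\Psi[d^{\rm s}]\cdot\psi_i=O(\tau|d^{\rm s}|)=o(\sft)$. Combining these estimates with Lemma~\ref{lem:K} and Eqns.~\eqref{eq:hh}, \eqref{eq:ss} and~\eqref{eq:sh}, we obtain
\[
 \KK(Z,Z)\ge H^2-3^{-3/4}H\,\tau|S|+3^{-1/2}\tau^2|S|^2+c\,\sft^2-o\big(H^2+\tau^2|S|^2+\sft^2\big).
\]
The quadratic form in $H$ and $\tau|S|$ is positive definite, because $3^{-3/2}<4\cdot3^{-1/2}$. Since $H+\sft>0$ for $Z\ne0$, we have $\KK(Z,Z)>0$ for small $\tau$. \qed

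\section{Instability for two and four superfluous units}\label{app:no}

Suppose that Theorem~\ref{thm:no} fails. Then there is a sequence of fixed points that are not unstable and converge to $\Xo$, with $\tau\to0$. By Lemma~\ref{lem:A}, they have $A\succ0$ and $P\succ0$. We work in the coordinates $w$, and write $\Phi(v_i)=\varphi(w_i)$. The map $\varphi$ is odd and smooth, uniformly in $\tau$, and $\Phi(b_m)=\varphi(\sqrt{1+\tau}B_m)$.

\subsection{The size of a candidate fixed point}

Let $\bar w$ be the mean of the superfluous weights. For $L=2$, write them as $\bar w\pm a_1$. For $L=4$, write them as $\bar w+s_1a_1+s_2a_2+s_3a_3$, with signs satisfying $s_1s_2s_3=1$. In this appendix, $\xi$ collects $\bar w$ and the vectors $w_m-\sqrt{1+\tau}B_m$. Put $a=\max_j|a_j|$ and
\[
 \varpi=|a_1||a_2||a_3|,\qquad\Xi=4\varphi'''(0)[a_1,a_2,a_3],
\]
with $\varpi=0$ and $\Xi=0$ if $L=2$.

At $\xi=0$, we have $\Psi=0$ for $L=2$. For $L=4$, oddness gives
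\[
 \Psi\big|_{\xi=0}=\frac12\int_{[-1,1]^3}\varphi'''\Big(\sum_js_ja_j\Big)[a_1,a_2,a_3]\,ds .
\]
Let $\mathcal D$ be the derivative of $\Psi$ in $\xi$ at the point where $\xi$ and all $a_j$ vanish. Let $\partial_0$ and $\partial_j$ be the derivatives under dilation of $\xi$ and of $a_j$. Up to errors $o(|\xi|+\varpi)$,
\[
 \Psi=\mathcal D\xi+\Xi,\qquad\partial_0\Psi=\mathcal D\xi,\qquad\partial_j\Psi=\Xi .
\]
The degree-five part of $\mathcal D\xi+\Xi$ involves only the specialised units, and controls their displacements. The degree-three part then controls $\varpi$, because the norm of a product of three linear forms is comparable to the product of their norms. The degree-one part then controls $\bar w$. Hence $|\Psi|\asymp|\xi|+\varpi$.

By~\eqref{eq:virial}, $\partial_0\epsilon_g$ and all $\partial_j\epsilon_g$ are $O(\tau^2+\tau|\Psi|^2)$. Differentiating~\eqref{eq:U} gives, for every $j$,
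\begin{align}
 \Psi\cdot\mathcal D\xi&=o(|\Psi|^2)+O(\tau|\Psi|+\tau^2),\label{eq:v0}\\
 \Psi\cdot\Xi&=L\tau|a_j|^2+o(\tau a^2+|\Psi|^2)+O(\tau^2).\label{eq:vj}
\end{align}
Adding these shows that $|\Psi|^2\lesssim\tau a^2+\tau^2$, so $|\xi|=o(\sqrt\tau)$. Since $Q_{ii}=|w_i|^2+\tau$, Theorem~\ref{thm:small} now forces $a\gtrsim\tau^{1/4}$. Thus $|\Psi|\lesssim\sqrt\tau a$, and~\eqref{eq:vj} becomes
\[
 \Psi\cdot\Xi=L\tau|a_j|^2+o(\tau a^2).
\]
For $L=2$ this is impossible, as $\Xi=0$.

For $L=4$, the left side is independent of $j$, so $|a_j|/a\to1$ for all $j$. Moreover $\tau a^2\lesssim|\Psi|\varpi$ and $\varpi\lesssim|\Psi|\lesssim\sqrt\tau a$. Therefore
\begin{equation}\label{eq:scales}
 a\asymp\tau^{1/4},\qquad|\Psi|\asymp a^3,\qquad|\xi|\lesssim a^3 .
\end{equation}
For $i>M$ we have $|\nabla^2f(v_i)|\lesssim|\Psi||v_i|\lesssim\tau$. So the sequence is tame.

\subsection{An unstable eigenvalue for $L=4$}

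Give the perturbations the Hilbert norm
\[
 \|Z\|^2=|\delta\Psi|^2+\tau|Z|^2+\tau^2|S|^2 .
\]
Tameness and Lemma~\ref{lem:K} give
\[
 \frac\pi2\nabla^2\epsilon_g[Z,Z^\circ]=\delta\Psi\cdot\delta\Psi^\circ+O(\tau|Z||Z^\circ|)+o(\|Z\|\|Z^\circ\|),
\]
where the last term comes from the specialised units. By~\eqref{eq:virial}, \eqref{eq:K} and~\eqref{eq:constants}, $\KK$ is uniformly bounded in this norm, and there are constants $C,c>0$ with
\begin{equation}\label{eq:coercive}
 \KK(Z,Z)+C\tau|Z|^2\ge c\|Z\|^2 .
\end{equation}

The vector field $\partial_1-\partial_2$ has the form $W\mapsto\Omega W$, with a constant symmetric matrix $\Omega$ supported on the superfluous units. It generates a rescaling of the kind that gives balance laws for products of weights~\cite{Du}. Put $Z^\circ=\Omega W$, so that $S^\circ=\Omega$ and $\|Z^\circ\|\gtrsim a^3$. We show that $Z^\circ$ is an approximate left eigenvector.

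The function $\Upsilon=(\partial_1-\partial_2)\Psi$ is smooth and odd in $(\bar w,a_1,a_2,a_3)$. It has no linear term, and all its cubic terms contain $\bar w$, because $\Xi$ is trilinear. The degree-one part of $\delta\Psi$ and Lemma~\ref{lem:K} give $|\delta\bar w|\lesssim\nn(Z)+a^2|Z|\lesssim\|Z\|$. With~\eqref{eq:scales}, it follows that
\[
 |\Upsilon|\lesssim a^5,\qquad|\delta\Upsilon|\lesssim a^4|Z|+a^2|\delta\bar w|\lesssim a^2\|Z\|,\qquad
 |\delta(\Psi\cdot\Upsilon)|\lesssim a^5\|Z\| .
\]
Now vary the identity
\[
 \frac\pi2\nabla\epsilon_g\cdot\Omega W=\Psi\cdot\Upsilon+\frac12(\partial_1-\partial_2)\sum_ih(|v_i|^2)
\]
along $Z$. The last term has variation $-2\tau Z\cdot Z^\circ+o(\tau a|Z|)$. The left side has variation $\frac\pi2\nabla^2\epsilon_g[Z,Z^\circ]+\frac\pi2\nabla\epsilon_g\cdot\Omega Z$, and $\nabla\epsilon_g\cdot\Omega Z=\tr(APS\Omega)=O(\tau\|Z\|)$. All terms of~\eqref{eq:K} other than the Hessian are also $O(\tau\|Z\|)$. Since $\tau\asymp a^4$, we obtain, uniformly in $Z$,
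\begin{equation}\label{eq:approx}
 \KK(Z,Z^\circ)+2\tau Z\cdot Z^\circ=o(a^3)\|Z\|=o(\|Z\|\|Z^\circ\|).
\end{equation}

Let $\mathcal P(z)$ be the determinant of the bilinear form $\KK(Z,Z')+z\tau Z\cdot Z'$ in a basis that is orthonormal for $\|\cdot\|$. This polynomial has bounded degree and bounded coefficients. By~\eqref{eq:coercive}, $\mathcal P(C)$ is bounded away from zero. By~\eqref{eq:approx}, $\mathcal P(2)\to0$. Along a subsequence, $\mathcal P$ thus converges to a nonzero polynomial that vanishes at $2$. By Hurwitz's theorem, $\mathcal P$ has a root $z\to2$. The Jacobian then has the eigenvalue $2z\tau/\pi$, whose real part is positive. This contradicts our assumption and proves Theorem~\ref{thm:no}. \qed

\begin{thebibliography}{99}

\bibitem{Goldt} S.~Goldt, M.~S. Advani, A.~M. Saxe, F.~Krzakala, and L.~Zdeborov\'a. Generalisation dynamics of online learning in over-parameterised neural networks. arXiv:1901.09085, 2019.

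\bibitem{GoldtNeurIPS} S.~Goldt, M.~S. Advani, A.~M. Saxe, F.~Krzakala, and L.~Zdeborov\'a. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. In \emph{NeurIPS}, 2019. arXiv:1906.08632.

\bibitem{Biehl} M.~Biehl and H.~Schwarze. Learning by on-line gradient descent. \emph{J. Phys. A}, 28:643--656, 1995.

\bibitem{Saad} D.~Saad and S.~A. Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E}, 52:4225--4243, 1995.

\bibitem{SaadNoise} D.~Saad and S.~A. Solla. Learning with noise and regularizers in multilayer neural networks. In \emph{Advances in Neural Information Processing Systems 9}, pages 260--266, 1997.

\bibitem{Blanc} G.~Blanc, N.~Gupta, G.~Valiant, and P.~Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. In \emph{COLT}, 2020.

\bibitem{Damian} A.~Damian, T.~Ma, and J.~D. Lee. Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530, 2021.

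\bibitem{Li} Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914, 2021.

\bibitem{Richert} F.~Richert, R.~Worschech, and B.~Rosenow. Soft mode in the dynamics of over-realizable on-line learning for soft committee machines. arXiv:2104.14546, 2021.

\bibitem{Huang} J.~Huang, B.~Loureiro, and S.~Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.

\bibitem{Gatmiry} K.~Gatmiry, Z.~Li, S.~J. Reddi, and S.~Jegelka. Simplicity bias via global convergence of sharpness minimization. arXiv:2410.16401, 2024.

\bibitem{Ziyin} L.~Ziyin, B.~Li, J.~B. Simon, and M.~Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774, 2021.

\bibitem{Xu} Y.~Xu, P.~Beneventano, I.~Chuang, and L.~Ziyin. Does SGD seek flatness or sharpness? An exactly solvable model. arXiv:2602.05065, 2026.

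\bibitem{Chen} F.~Chen, D.~Kunin, A.~Yamamura, and S.~Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251, 2023.

\bibitem{Larsson} M.~Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840, 2026.

\bibitem{Bhatia} R.~Bhatia, T.~Jain, and Y.~Lim. On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo. Math.}, 37:165--191, 2019.

\bibitem{Arjevani} Y.~Arjevani and M.~Field. Analytic characterization of the Hessian in shallow ReLU models: A tale of symmetry. In \emph{NeurIPS}, 2020.

\bibitem{Du} S.~S. Du, W.~Hu, and J.~D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In \emph{NeurIPS}, 2018.

\end{thebibliography}

\end{document}
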